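# Variable selection at the linear-model signal strength in ultrahigh-dimensional multiple-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable selection in multiple-index models with grouped predictors, an unknown link and an unknown design. Wang, Xu and Zhu obtained selection consistency together with root-$n$ consistency for a fixed number of predictors and at most three indices, assuming a root-$n$ initial estimator. We treat any fixed number $d$ of indices, links of smoothness $s>1$, and $q$ relevant predictors among $p$, where $q\log p\le n^{1-\eta}$. No linearity condition, smooth design density or given initial estimator is needed. If $q=n^{\gamma}$ and $s>\max\{d/2,\,1/(1-\gamma)\}$, all relevant predictors are identified as soon as their coefficients exceed a constant multiple of $\sqrt{\log p/n}$, the order required in a linear model. The estimated coefficients are root-$n$ consistent and asymptotically normal, with explicit standard errors. When $\log p=n^{o(1)}$, the smoothness threshold is sharp: below it, every method needs a polynomially stronger signal.

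## 1. Introduction

Consider the regression of a real response $Y$ on a vector $X\in\mathbb R^p$. Sufficient dimension reduction (Li [10], Cook and Li [3]) looks for a few linear combinations of $X$ that determine $E(Y|X)$. This leads to the multiple-index model
$$
Y=f(B^\top X)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad B^\top B=I_d, \tag{1.1}
$$
in which the link $f$ and the $p\times d$ matrix $B$ are unknown. The relevant predictors correspond to the nonzero rows of $B$. When the predictors come in known groups, $B$ is taken to be block diagonal (Li, Li and Zhu [11]).

Wang, Xu and Zhu [22] attached shrinkage factors to the rows of a group-wise version of the minimum average variance estimator (MAVE) of Xia *et al.* [23]. Their Theorem 2.1 gives selection consistency and root-$n$ consistency. It keeps $p$ and $B$ fixed, and it requires $d\le3$, four derivatives of the link and a smooth design. Root-$n$ consistency of the unpenalized estimator is one of its assumptions, and standard errors are left open. For fixed $p$, estimation without selection has been analyzed by Hristache *et al.* [6], Dalalyan, Juditsky and Spokoiny [5] and Ma and Zhu [14].

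For large $p$, the benchmark is the linear model, where exact selection requires coefficients of order $\sqrt{\log p/n}$ (Wainwright [21]). The optimality results known to us for index models use a special design. Neykov, Lin and Liu [15] and Neykov, Liu and Cai [16] recover the support of one index under Gaussian designs. The minimax theory of Lin *et al.* [13] and Huang, Tian and Lin [7] covers several indices, but rests on inverse regression and hence on the linearity condition. Yang, Balasubramanian and Liu [25] assume a known design density. Xu *et al.* [24] give inference after screening for one index and Gaussian predictors.

Penalized smoothing methods allow more general designs. Radchenko [17], Zhang, Lian and Yu [27] and Cui, Guo and Zhang [4] treat a univariate link, and Lin *et al.* [12] treat multiple-index models whose link has a prescribed structure. We know of no published result that reaches the linear-model benchmark for a general multivariate link, an unknown design and a nearly linear number $q$ of relevant predictors.

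An example shows the difficulty. Let $Y=\beta_1^\top V_1(1+\beta_2^\top V_2)+\varepsilon$, with two dependent, non-Gaussian groups $V_1,V_2$, and let $p=n^{10}$ and $q=n^{0.9}$. Even with the support known, an estimate of $B$ has error of order $\sqrt{q/n}$. Linearizing the link around it leaves a remainder of order $q/n=n^{-0.1}$. This is far larger than the coefficients of order $\sqrt{\log n/n}$ that we wish to detect. Theorem 2.1 below shows that they can nevertheless all be found.

The paper makes two contributions.

1. We construct an estimator that selects the true model whenever the nonzero rows of $B$ have norm at least a constant multiple of
$$
\sqrt{\log p/n}+n^{\eta}\{(q/n)^{s/2}+n^{-s/d}\},
$$
where $p\to\infty$ and $\eta>0$ is arbitrarily small. If the second term is $O(n^{-1/2})$, each coefficient is estimated at the root-$n$ rate and a studentized central limit theorem holds.

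2. We prove that, for $\log p=n^{o(1)}$, the second term marks the true limit of the linear-model benchmark. When $(q/n)^{s/2}$ or $n^{-s/d}$ exceeds $n^{-1/2}$ by a power of $n$, no method attains the benchmark.

Several ingredients are borrowed. Filling the arguments of a Taylor form with independent estimates, and controlling them through linear functionals, is the approach of Koltchinskii and Li [8] to smooth functional estimation. The exponent $1/(1-\gamma)$ is familiar from that theory; see also Chang and Kuchibhotla [2]. The reweighted LASSO is the multi-stage convex relaxation of Zhang [26], and the decreasing bandwidths follow [6]. The main new step is to carry a decomposition of the error through these nonlinear selection steps, jointly for the index and the link. One part has size $n^{-1/2}$ in every fixed direction, and the other shrinks by a power of $n$ at each step.

Section 2 presents the estimator and the theorems, and Section 3 discusses their limitations. The regularity conditions and proofs are in the Appendix.

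## 2. Methodology

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Euclidean and Frobenius norms and inner products. The centered ball of radius $r$ in $\mathbb R^d$ is $\mathbb B_r$. For a matrix $A$, let $P_A$ be the projection onto its column space, $A_{[j]}$ its $j$th row and $\mathcal I(A)$ the set of its nonzero rows. Put $\|A\|_1=\sum_j\|A_{[j]}\|$. The $\nu$th derivative $\nabla^\nu\phi$ is regarded as a $\nu$-linear form.

### 2.1. A short review

Let the predictors form $g$ groups of sizes $p_1,\dots,p_g$, and let group $l$ enter through a known number $d_l$ of indices, with $\sum_l d_l=d$. Then $B$ lies in the linear space
$$
\mathcal B=\Big\{\bigoplus_{l=1}^gA_l:\ A_l\in\mathbb R^{p_l\times d_l}\Big\}.
$$
The case $g=1$ is the ordinary multiple-index model. The true model is $S=\mathcal I(B)$. Neither $S$ nor the row norms of $B$ depend on the choice of orthonormal basis.

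Group-wise MAVE alternates between local linear fits of $f$ and least squares updates of $B$. The estimator of [22] freezes the local fits and shrinks the rows once. We also linearize the model around a current estimate. However, we fit the link and the rows jointly, and we subtract an estimate of the linearization error.

Fix $d$, $s>1$, $M\ge1$, $c_0>0$ and $\eta\in(0,1/2]$. Everything else may depend on $n$. Let $\mathcal P(q,\rho)$ be the set of laws (1.1), with $B\in\mathcal B$, that satisfy conditions (C1)–(C5) of the Appendix and
$$
|S|\le q,\qquad \min_{j\in S}\|B_{[j]}\|\ge\rho .
$$
The conditions ask for light tails, a link in a Hölder class $\mathcal F$ of order $s$, two-sided bounds on the density of $B^\top X$ on one ball, and identifiability. The errors may be heteroscedastic.

### 2.2. Recursively corrected shrinkage estimation

Split a random sample of size $n$ into a fixed number of folds of common size $n_0\asymp n$. Every fit below uses a new fold. Put $m=\lceil s\rceil-1$.

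*The pilot.* Let $\mathcal N_1\subset\mathcal F$ be a minimal $n^{-1/(2d)}$-net of $\mathcal F$ for the supremum norm on $\mathbb B_{\log n}$. Let $\mathcal N_2$ be a minimal $n^{-1}$-net within $\{A\in\mathcal B:A^\top A=I_d,\ |\mathcal I(A)|\le q\}$. With $[\,\cdot\,]$ denoting truncation at $\pm n^{\eta/8}$, the pilot $(\tilde f,\tilde B)$ minimizes
$$
\sum_i\{[Y_i]-[\phi(A^\top X_i)]\}^2\quad\text{over }(\phi,A)\in\mathcal N_1\times\mathcal N_2 .
$$

*The basic fit.* Given $\tilde B\in\mathcal B$ with orthonormal columns and a bandwidth $h$, put
$$
U=\tilde B^\top X,\qquad Z=(I_p-P_{\tilde B})X .
$$
The cubes of the grid $h\mathbb Z^d$ that meet $\mathbb B_2$ are called cells, and $\mathcal U$ is their union. Let $\mathcal G\subset L_2(\mathcal U)$ consist of the functions that are polynomials of degree at most $m$ on each cell. The parameter $\omega=(\phi,A)$ ranges over $\Theta=\mathcal G\times\mathcal B$, with $\|\omega\|^2=\|\phi\|^2+\|A\|^2$ and $\|\phi\|^2=\int_{\mathcal U}\phi^2$.

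For a function $F$ of an observation, let $\operatorname{vec}F=(n_0^{-1/2}1\{U_i\in\mathcal U\}F_i)_{i\le n_0}$, where $i$ runs over the fold. Given a correction $\hat R(X)$, set
$$
\mathbf L\omega=\big(\operatorname{vec}\{\phi(U)+\nabla\tilde f(U)^\top A^\top Z\},\ \tilde B^\top A\big),\qquad
\mathbf y=\big(\operatorname{vec}(Y-\hat R),\ I_d\big).
$$
The second components fix the basis of the index space. Starting from $F_0=\varnothing$, compute
$$
\omega^{(t)}\in\arg\min_{\omega\in\Theta}\Big\{\tfrac12\|\mathbf y-\mathbf L\omega\|^2+\lambda\sum_{j\notin F_{t-1}}\|A_{[j]}\|\Big\},\qquad
F_t=\{j:\|A^{(t)}_{[j]}\|>\theta\}, \tag{2.1}
$$
for $t=1,\dots,J=\lceil3\log n\rceil$. The basic fit is $\omega^{(J)}$ with the rows outside $F_J$ set to zero.

*The correction.* The terms omitted by the linearization have the form
$$
R(\phi,A_1,\dots,A_m)=\{\nabla\phi(U)-\nabla\tilde f(U)\}^\top A_1^\top Z+\sum_{\nu=2}^m\frac1{\nu!}\nabla^\nu\phi(U)[A_1^\top Z,\dots,A_\nu^\top Z]. \tag{2.2}
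$$
A fit of depth $0$ is a basic fit with $\hat R=0$. A fit of depth $t$ is a basic fit with $\hat R=R(\hat\phi_0,\hat A_1,\dots,\hat A_m)$. Here $(\hat\phi_r,\hat A_r)$, $0\le r\le m$, are fits of depth $t-1$, computed from disjoint sets of folds with the same $\tilde B$ and $h$.

**Definition 2.1.** Given $a_0>0$ and integers $T$ and $J_0$ with $a_0\{(s+1)/2\}^{J_0-1}\ge1$, let
$$
h_*=n^{\eta/(4sd)}\max\{(q/n)^{1/2},n^{-1/d}\},\qquad h_i=\max\big\{h_*,\ n^{-a_0\{(s+1)/2\}^{i-1}}\big\}.
$$
Start from the pilot. In round $i=1,\dots,J_0$, compute a fit $(\hat\phi,\hat A)$ of depth $T$ with bandwidth $h_i$. Between rounds, replace $\tilde B$ by $\hat A(\hat A^\top\hat A)^{-1/2}$ and keep $\tilde f$. The estimator $\hat B$ is the matrix $\hat A$ of the last round.

For standard errors, take $\mathbf L$ from the final fit, and let $\hat{\mathbf L}$ be its restriction to $\{\omega:\mathcal I(A)\subset\mathcal I(\hat B)\}$. For $H\in\mathcal B$, let $a_1,\dots,a_{n_0}$ be the first $n_0$ coordinates of $(\hat{\mathbf L}^+)^*(0,H)$, where $+$ denotes the pseudoinverse and $*$ the adjoint. On the final fold, put
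$$
\hat\sigma_H^2=n_0^{-1}\sum_ia_i^2\{Y_i-\tilde f(U_i)\}^2 .
$$

### 2.3. Asymptotic theory

Let $\ell_n\ge\log p$ tend to infinity, so that $\ell_n=\log p$ is allowed when $p\to\infty$. Define
$$
\tau_n=\sqrt{\ell_n/n},\qquad r_n=n^\eta\{(q/n)^{s/2}+n^{-s/d}\}.
$$
Let $D=(\tilde B^\top B)^{-1}$, with $\tilde B$ from the last round. Thus $BD$ is the basis of the index space normalized by $\tilde B^\top BD=I_d$.

**Theorem 2.1.** *There are constants $a_0,T,J_0,K$, depending only on $(d,s,M,c_0,\eta)$, with the following property. Suppose that*
$$
q\ell_n\le n^{1-\eta},\qquad \lambda\ge K(\tau_n+r_n),\qquad K\lambda\le\theta\le\rho/4 .
$$
*Then, along every sequence of laws in $\mathcal P(q,\rho)$, we have $D^\top D\to I_d$ in probability and:*

1. *Selection consistency: $P\{\mathcal I(\hat B)=S\}\to1$.*

2. *Rates: for all nonrandom $H\in\mathcal B$ with $\|H\|=1$,*
$$
\|\hat B-BD\|=O_P(\sqrt{q/n}+r_n),\qquad\langle H,\hat B-BD\rangle=O_P(n^{-1/2}+r_n).
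$$

3. *Asymptotic normality: if also $r_n=O(n^{-1/2})$, $E(\varepsilon^2|X)\ge c_0$, $\mathcal I(H)\subset S$ and $\|(I_p-P_B)H\|\ge c_0$, then*
$$
\langle H,\hat B-BD\rangle/\hat\sigma_H\to N(0,1)\quad\text{in distribution}.
$$

Suitable $\lambda$ and $\theta$ exist whenever $\rho\ge4K^2(\tau_n+r_n)$. The last condition on $H$ excludes contrasts that merely describe the choice of basis.

The next result concerns arbitrary selection rules. It holds already when all groups but one consist of a single predictor.

**Theorem 2.2.** *Let $g=d$, $d_1=\dots=d_g=1$ and $p_2=\dots=p_g=1$. Let $M$ be sufficiently large, and then $c_0$ sufficiently small. Suppose that $d+2\le q\le\min(p,n)$ and $\log p\le n$. There is a constant $c>0$ such that, if*
$$
\rho\le c\max\Big[\sqrt{\frac{\log p}n},\ \ n^{-2s/(2s+d)},\ \ \min\Big\{q^{-1/2},\Big(\frac{\sqrt q}n\Big)^{s/(s+1)}\Big\}\Big],
$$
*then $\inf_{\hat S}\sup_{P\in\mathcal P(q,\rho)}P(\hat S\ne S)\ge1/4$ for all large $n$.*

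Let $q=n^{\gamma+o(1)}$ with $\gamma<1$. The second term of this bound exceeds $n^{-1/2}$ by a power of $n$ exactly when $s<d/2$. The third does so exactly when $s(1-\gamma)<1$. If both reverse inequalities are strict, then $r_n=o(n^{-1/2})$ for small $\eta$. This gives the following phase transition.

**Corollary 2.1.** *Let $p\to\infty$, $\log p=n^{o(1)}$, $d+2\le q\le p$ and $q=n^{\gamma+o(1)}$ with $0\le\gamma<1$. Put*
$$
s^*=\max\{d/2,\ 1/(1-\gamma)\}.
$$

1. *If $s>s^*$, then for every group structure, selection is uniformly consistent over $\mathcal P(q,C\sqrt{\log p/n})$ for some constant $C$, and each coefficient is estimated at the root-$n$ rate. In the setting of Theorem 2.2, this order of signal strength is optimal.*

2. *If $s<s^*$, then in the setting of Theorem 2.2 there is $\zeta>0$ such that no selection rule is uniformly consistent over $\mathcal P(q,n^{\zeta}\sqrt{\log p/n})$.*

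**Remarks.**

1. With the four derivatives assumed in [22], the optimal signal strength and root-$n$ inference hold for $d\le7$ and $\gamma<3/4$. For sufficiently smooth links they hold for any $d$ and any $\gamma<1$.

2. Theorem 2.1 also covers $\log p=n^\alpha$. It then gives selection at the level $C\sqrt{\log p/n}$ if $\alpha+\gamma<1$ and $s>(1-\alpha)s^*$. The restriction $q\log p\le n^{1-\eta}$ is within the factor $n^\eta$ of the largest meaningful range. Indeed, $|S|\rho^2\le d$, so a signal of this level forces $|S|\log p=O(n)$.

3. The pilot and condition (C5) serve only to produce the bound (A.4) below. Any initial estimator that satisfies it, with however small a polynomial rate, may be used instead. All later optimizations are the convex problems (2.1).

## 3. Discussion

Above the threshold $s^*$, the unknown link and the unknown design cost at most a constant factor in the signal strength needed for exact selection. Theorem 2.1(3) also supplies standard errors of the kind sought in [22], although for a different estimator.

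The procedure is a theoretical construction, and we have not studied it numerically. Its pilot is an exhaustive search, and its tuning depends on the constants of the class. It uses a fixed but possibly large number of folds, so we make no claim of efficiency. When $p$ grows, our tail conditions are stronger than the moment conditions used in [22] for fixed $p$.

Corollary 2.1 locates the transition but leaves the case $s=s^*$ open. Below the threshold, our upper and lower bounds have different exponents. We also do not know whether the condition in Remark 2 is necessary when $\alpha>0$.

## Appendix

The class $\mathcal P(q,\rho)$ is defined by the following conditions.

**(C1)** $E\exp\{(u^\top X)^2/M^2\}\le2$ for all unit vectors $u$. In addition, either (a) $E\{\exp(\varepsilon^2/M^2)|X\}\le2$, or (b) $p\le M$ and $E(\varepsilon^4|X)\le M$.

**(C2)** $f\in\mathcal F$. Here $\phi\in\mathcal F$ means that, on $\mathbb B_r$ for each $r\ge1$, the operator norms of $\nabla^\nu\phi$, $0\le\nu\le m$, and the $(s-m)$-Hölder constant of $\nabla^m\phi$ are at most $Mr^M$.

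**(C3)** On $\mathbb B_4$, the vector $B^\top X$ has a density with values in $[1/M,M]$.

**(C4)** For all $A\in\mathcal B$,
$$
E\big[1\{B^\top X\in\mathbb B_1\}\operatorname{var}\{\nabla f(B^\top X)^\top A^\top X\mid B^\top X\}\big]\ge c_0\|(I_p-P_B)A\|^2 .
$$

**(C5)** For all $\phi\in\mathcal F$ and $A\in\mathcal B$ with $A^\top A=I_d$ and $|\mathcal I(A)|\le q$,
$$
\|(I_p-P_B)A\|\le c_0^{-1}\|f(B^\top X)-\phi(A^\top X)\|_{L_2(P)}^{c_0}.
$$

Condition (C4) is nonsingularity of the information for the index space, and (C5) is a weak quantitative form of global identifiability. The radii only fix the scale of $X$.

**Lemma A.1.** *Assume (C2), and suppose that for some $c_1>0$:*

*(i) for each $A\in\mathcal B$, the law of the projection of $X$ onto $\operatorname{span}(B,A)$ dominates $c_1$ times Lebesgue measure on the unit ball of that space;*

*(ii) $\int_{\mathbb B_{1/2}}\nabla_lf\,\nabla_lf^\top\succeq c_1I_{d_l}$ for each $l$, where $\nabla_l$ is the gradient in the indices of group $l$.*

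*Then (C4) and (C5) hold with $c_0$ depending only on $(d,s,M,c_1)$.*

For example, let $X$ be any sub-Gaussian vector plus an independent $N(0,\sigma^2I_p)$ vector. Its projections of dimension at most $2d$ have densities bounded above, and bounded below on every fixed ball, uniformly in $p$. So (i) and (C3) hold, although the linearity condition generally fails.

Next consider a fixed law, as in [22]. Suppose that $X$ has a positive continuous density, $f$ is locally $C^s$, $E(\varepsilon^4|X)$ is locally bounded and the $d_l$ are minimal. Then (ii) holds on a large enough ball, since otherwise $f$ would be constant along a direction within one group. After rescaling $X$, discarding the observations with $\|X\|>5$ and cutting off $f$ outside $\mathbb B_5$, all five conditions hold.

Below, $c$ and $C$ are positive constants that may depend on $(d,s,M,c_0,\eta)$ and the number of folds, but not on $K$. We write $x_n\ll y_n$ if $x_n\le n^{-a}y_n$ for large $n$, where $a>0$ depends only on $(d,s,M,c_0,\eta)$. The abbreviation "whp" means with probability tending to one, uniformly over the class.

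We use four standard facts. First, (C1) and Jensen's inequality give, for a fixed matrix $A$,
$$
P(\|A^\top X\|>t\|A\|)\le2e^{-t^2/M^2}, \tag{A.1}
$$
and the same holds for $Z$.

Second, let $\phi$ have bounded $C^s$ norm on a ball of dimension $d'\le2d$. At points $u$ of the ball at distance at least $1/2$ from its boundary,
$$
|\phi(u)|+\|\nabla\phi(u)\|\le C\|\phi\|_{L_2}^{c}. \tag{A.2}
$$
Indeed, a first-order expansion on the ball of radius $t\le1/2$ around $u$ gives $|\phi(u)|+t\|\nabla\phi(u)\|\le C(t^{-d'/2}\|\phi\|_{L_2}+t^{\min(s,2)})$, and one optimizes over $t$.

Third, let $\phi$ be a polynomial of degree at most $m$ on a cube $Q$ of side $h$, and let $Q'$ be the concentric cube of side $h/2$. By scaling and equivalence of norms,
$$
h^\nu\sup_Q\|\nabla^\nu\phi\|\le C\sup_Q|\phi|\le Ch^{-d/2}\|\phi\|_{L_2(Q')}. \tag{A.3}
$$
By the Remez inequality [1], the set $\{u\in Q:|\phi(u)|<t\sup_Q|\phi|\}$ has volume at most $Ct^{1/m}h^d$.

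Fourth, over a class of sets of VC dimension $V$, empirical frequencies in $n_0$ observations differ from probabilities by at most $C\sqrt{V/n_0}+t$, except with probability $e^{-2n_0t^2}$. This is [20, Theorem 8.3.23] combined with the bounded differences inequality.

**Proof of Lemma A.1.** By (ii) and the block structure, $\int_{\mathbb B_{1/2}}\|A\nabla f\|^2\ge c_1\|A\|^2$ for every $A\in\mathcal B$.

Put $A'=(I_p-P_B)A\in\mathcal B$, and let $W$ be the projection of $X$ onto $\operatorname{span}(A')$. The left side of (C4) equals
$$
\inf_\varphi E\big[1\{B^\top X\in\mathbb B_1\}\{\langle A'\nabla f(B^\top X),W\rangle-\varphi(B^\top X)\}^2\big].
$$
Apply (i) on the product of two balls of radius $1/2$, and integrate first over $W$. This gives the lower bound $c\int_{\mathbb B_{1/2}}\|A'\nabla f\|^2\ge c\|A'\|^2$.

For (C5), let $e$ be the $L_2(P)$ distance appearing there. By (i), the function $x\mapsto f(B^\top x)-\phi(A^\top x)$ has $L_2$ norm at most $Ce$ on the unit ball of $\operatorname{span}(B,A)$. By (A.2), its gradient has norm at most $Ce^c$ at the points $x=Bu$, $u\in\mathbb B_{1/2}$. Multiplying by $I_p-P_A$ gives $\|(I_p-P_A)B\nabla f(u)\|\le Ce^c$, and hence $\|(I_p-P_A)B\|\le Ce^c$. Finally,
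$$
\|(I_p-P_A)B\|^2=d-\|A^\top B\|^2=\|(I_p-P_B)A\|^2. \qquad ∎
$$

**Proof of Theorem 2.1.** Step I treats the pilot. Steps II–IV analyze one round, and Steps V and VI draw the conclusions.

*Step I: the pilot.* The entropy bound for Lipschitz functions gives $\log|\mathcal N_1|\le n^{1/2}(\log n)^C$. Also, $\log|\mathcal N_2|\le q\log p+Cq\log n$. By Hoeffding's inequality, the averaged pilot criterion is whp uniformly within $n^{\eta/4-\eta/2}(\log n)^C\ll1$ of its expectation.

The variables $Y$ and $\phi(A^\top X)$ have uniformly bounded fourth moments. That expectation therefore differs by $O(n^{-\eta/8})$ from
$$
E\varepsilon^2+\|f(B^\top X)-\phi(A^\top X)\|^2_{L_2(P)} .
$$
By (C1) and (C2), the last term is $\ll1$ at a net point nearest to $(f,B)$. So it is whp $\ll1$ at the pilot, and (C5) gives $\|(I_p-P_B)\tilde B\|\ll1$.

Let $O$ be the block diagonal orthogonal factor in the polar decomposition of $B^\top\tilde B$. Then $\|\tilde B-BO\|\ll1$. The conditions and conclusions are unchanged when $(B,f)$ is replaced by $(BO,f(O\,\cdot))$, so conditionally on the pilot we may take $O=I_d$. Conditions (C1) and (C2) give $\|\tilde f(\tilde B^\top X)-\tilde f(B^\top X)\|_{L_2(P)}\ll1$, and then (C3) gives $\|\tilde f-f\|_{L_2(\mathbb B_4)}\ll1$. By (A.2), there is $a_0>0$ such that whp
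$$
\|\tilde B-B\|+\sup_{\mathbb B_3}\big(|\tilde f-f|+\|\nabla\tilde f-\nabla f\|\big)\le n^{-2a_0}. \tag{A.4}
$$

*Step II: the design within a round.* Condition on the folds used before the round. Suppose that $\tilde f$ satisfies its bound in (A.4), and that
$$
\|\tilde B-B\|\ll1,\qquad\|(I_p-P_B)\tilde B\|+\sqrt{q/n}+n^{-1/d}\ll h\ll1 . \tag{A.5}
$$
With the current $\tilde B$, put $D=(\tilde B^\top B)^{-1}$, $B^\circ=BD\in\mathcal B$, $U^\circ=B^{\circ\top}X$ and $f^\circ(u)=f(D^{-\top}u)$. Then $\|D-I_d\|\ll1$, $\mathcal I(B^\circ)=S$ and
$$
\tilde B^\top B^\circ=I_d,\qquad B^\circ-\tilde B=(I_p-P_{\tilde B})BD,\qquad U^\circ=U+B^{\circ\top}Z,\qquad f(B^\top X)=f^\circ(U^\circ).
$$
The density of $U^\circ$ lies in $[c,C]$ on $\mathbb B_3$. On each cell, let $\phi^*$ be the Taylor polynomial of $f^\circ$ of degree $m$ at the center, and put $\omega^*=(\phi^*,B^\circ)$. We have $\|\nabla^\nu(\phi^*-f^\circ)\|\le Ch^{s-\nu}$ on $\mathcal U$ for $\nu\le m$.

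Since $s>1$, we can choose $\kappa=n^{-a}$, with $a>0$ depending only on $(d,s,M,c_0,\eta)$, such that
$$
\|B^\circ-\tilde B\|+\sqrt{\frac{q\log n}n}+h^s\le\kappa^2h,\qquad
h+\sup_{\mathcal U}\|\nabla\phi^*-\nabla\tilde f\|\le\kappa,\qquad q\tau_n^2\le\kappa^2 . \tag{A.6}
$$
Let $k=\lfloor\kappa\tau_n^{-2}\rfloor$, so that $q=o(k)$ and $k\ell_n=o(n)$. Write $\|F\|_n$ for the norm of $\operatorname{vec}\|F\|$.

We claim that each fold satisfies whp the following event $\Omega$, which involves only its predictors. For all $\omega=(\phi,A)\in\Theta$ with $|\mathcal I(A)|\le k$:

(a) $\max_i\|B^{\circ\top}Z_i\|\le\kappa h$, and each cell contains at most $Cn_0h^d$ of the $U_i$;

(b) $c\|\phi\|\le\|\phi(U)\|_n\le C\|\phi\|$ and $\|A^\top Z\|_n\le C\|A\|$;

(c) $c\|\omega\|\le\|\mathbf L\omega\|\le C\|\omega\|$.

By (A.1) and (A.6), $\|U^\circ-U\|\le\kappa h$ except with probability $2e^{-c/\kappa^2}$, which is smaller than any power of $1/n$. This proves the first part of (a) and shows that $P(U\in Q)\le Ch^d$ for each cell $Q$. Outside the exceptional event, $U^\circ\in Q'$ implies $U\in Q$ and $|\phi(U)-\phi(U^\circ)|\le C\kappa\sup_Q|\phi|$. Hence (A.3) gives $E[\phi(U)^21\{U\in Q\}]\asymp\int_Q\phi^2$.

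Products of two members of an orthonormal polynomial basis of $L_2(Q)$, evaluated at $U$, have size and variance at most $Ch^{-d}$. Since $nh^d\gg1$, Bernstein's inequality and a union bound show that the empirical Gram matrices of all cells are whp within $o(1)$ of their means. This proves the rest of (a) and the first part of (b).

For a unit vector $u$, (C1) and Markov's inequality give $P\{n_0^{-1}\sum_i(u^\top Z_i)^2>2M^2\}\le e^{-n_0}$. Take $1/2$-nets of the unit spheres on all sets of at most $k$ coordinates. They have $e^{o(n)}$ points in all, and the second part of (b) follows. The upper bound in (c) follows from (b).

For the lower bound in (c), we use the small-ball method of [9]. Put $A'=(I_p-P_{\tilde B})A$, so that $A^\top Z=A'^\top X$, and suppose that $\|A'\|=1$. Then $\|(I_p-P_B)A'\|\ge1/2$ for large $n$. Let
$$
W=\nabla f(B^\top X)^\top A'^\top X,\qquad\mathcal E=\{B^\top X\in\mathbb B_1\},
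$$
and let $W'$ be a conditionally independent copy of $W$ given $B^\top X$. The variable $1_{\mathcal E}(W-W')$ has second moment at least $c_0/2$ by (C4), and bounded fourth moment by (C1). The Paley–Zygmund inequality gives $P(\mathcal E,|W-W'|>4c_2)\ge6c_2$ for some $c_2>0$. As $U^\circ$ is a function of $B^\top X$, every $\phi\in\mathcal G$ satisfies
$$
P\{\mathcal E,\ |W+\phi(U^\circ)|>2c_2\}\ge3c_2 .
$$

We next pass from $U^\circ$ to $U$. The density bound and the Remez inequality show that on $\mathcal E$, outside an event of probability $o(1)$ uniformly in $\phi$, the following hold: $U$ and $U^\circ$ lie in the same cell $Q$, $\|U-U^\circ\|\le\kappa h$, and $|\phi(U^\circ)|\ge\kappa^{1/2}\sup_Q|\phi|$. Then $|\phi(U)-\phi(U^\circ)|\le C\kappa^{1/2}|\phi(U^\circ)|$ and $\|\nabla\tilde f(U)-\nabla f(B^\top X)\|=o(1)$. Thus
$$
\Lambda_\omega=1\{U\in\mathcal U\}\{\phi(U)+\nabla\tilde f(U)^\top A^\top Z\}
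$$
differs from $W+\phi(U^\circ)$ by at most $o(1)\{|W+\phi(U^\circ)|+\|A'^\top X\|\}$. It follows that $P(|\Lambda_\omega|>c_2)\ge2c_2$ for large $n$.

For a fixed set of at most $k$ rows, the functions $\Lambda_\omega$ lie in a linear space of dimension $O(h^{-d}+k)=o(n)$. The sets $\{|\Lambda_\omega|>c_2\}$ therefore have VC dimension $o(n)$. There are $e^{o(n)}$ sets of rows, so whp all these events have empirical frequency at least $c_2$. By homogeneity, $\|\Lambda_\omega\|_n\ge c\|A'\|$ for all $\omega$ with $|\mathcal I(A)|\le k$. Consequently,
$$
\|A\|^2=\|A'\|^2+\|\tilde B^\top A\|^2\le C\|\mathbf L\omega\|^2,\qquad\|\phi\|\le C(\|\Lambda_\omega\|_n+\|A\|),
$$
where the second bound uses (b). This proves (c).

For arbitrary $\omega\in\Theta$, order the rows of $A$ by decreasing norm and cut them into blocks of $k$. The norms of the blocks after the first sum to at most $\|A\|_1/\sqrt k$. Hence (c) implies
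$$
\|\mathbf L\omega\|\ge c\|\omega\|-C\|A\|_1/\sqrt k . \tag{A.7}
$$

*Step III: stability of the basic fit.* This step is deterministic. Let $\Theta_S=\{\omega\in\Theta:\mathcal I(A)\subset S\}$. Suppose that (A.7) holds and that $\mathbf y=\mathbf L\omega^0+\mathbf r+\mathbf e$, where $\omega^0=(\phi^0,A^0)\in\Theta_S$, $\|\mathbf e\|\le b$, $\bar e:=q+b^2/\lambda^2=o(k)$, and
$$
\min_{j\in S}\|A^0_{[j]}\|\ge2\theta,\qquad|\langle\mathbf r,\mathbf L\omega\rangle|\le\frac\lambda2\sum_{j\notin S}\|A_{[j]}\|\quad\text{for all }\omega\in\Theta. \tag{A.8}
$$
We show that, for $K$ large, the basic fit $\hat\omega=(\hat\phi,\hat A)$ satisfies
$$
\|\hat\omega-\omega^0\|\le C(b+1/n),\qquad|\mathcal I(\hat A)\triangle S|\le b^2/\lambda^2+1/n . \tag{A.9}
$$

Let $e_t=|F_t\triangle S|$, and suppose that $e_t\le\bar e$, as is true for $t=0$. Put $u=\omega^{(t+1)}-\omega^0$, with matrix component $\Delta$. Compare the criterion (2.1) at $\omega^{(t+1)}$ and at $\omega^0$, using (A.8) and $\langle\mathbf e,\mathbf Lu\rangle\le b^2+\|\mathbf Lu\|^2/4$. This gives
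$$
\frac14\|\mathbf Lu\|^2+\frac\lambda2\sum_{j\notin S\cup F_t}\|\Delta_{[j]}\|\le b^2+\lambda\sum_{j\in S\triangle F_t}\|\Delta_{[j]}\|\le b^2+\lambda\sqrt{e_t}\,\|u\| .
$$
If $\|u\|\ge b$, it follows that
$$
\|\Delta\|_1\le(\sqrt{q+e_t}+2b/\lambda+2\sqrt{e_t})\|u\|\le6\sqrt{\bar e}\,\|u\| ,
$$
and (A.7) gives $\|\mathbf Lu\|\ge c\|u\|$. So in all cases $\|u\|^2\le C(b^2+\lambda^2e_t)$.

Every $j\in F_{t+1}\triangle S$ has $\|\Delta_{[j]}\|\ge\theta\ge K\lambda$. For $K$ large, therefore, $e_{t+1}\le(b^2/\lambda^2+e_t)/2$. By induction,
$$
e_t\le b^2/\lambda^2+2^{-t}|S|\le\bar e\quad\text{for all }t .
$$
By the first part of (A.8), the final thresholding at most doubles the error in each row. Since $2^{-J}\le n^{-2}$, $|S|\le n$ and $|S|\lambda^2\le|S|\rho^2\le d$, we obtain (A.9).

*Step IV: induction on the depth.* Let $\|\cdot\|_\psi$ be the sub-Gaussian norm under (C1)(a), and the $L_2(P)$ norm under (C1)(b). Put
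$$
b_t=\kappa^{t+2}h+h^s+1/n .
$$
By (A.6), $b_t\le3\kappa^2h$ and $q+b_t^2/\lambda^2=o(k)$.

We claim that, for each fixed $t$ and each fit $\hat\omega$ of depth $t$, there is a random $v\in\Theta_S$, depending only on the folds used by that fit, such that
$$
\|\langle\omega,v\rangle\|_\psi\le Cn^{-1/2}\|\omega\|\quad\text{for all nonrandom }\omega\in\Theta, \tag{A.10}
$$
and whp
$$
\|\hat\omega-\omega^*-v\|\le Cb_t,\qquad|\mathcal I(\hat A)\triangle S|\le Cb_t^2/\lambda^2+1/n . \tag{A.11}
$$
Note that (A.10) implies $E\|v_A\|^2\le Cq/n$ for the matrix component $v_A$ of $v$.

Consider the fold of the last basic fit, and regard $\mathbb R^{n_0}$ as the first component of the range of $\mathbf L$. On $\Omega$, Taylor's theorem gives, at each observation with $U_i\in\mathcal U$,
$$
f(B^\top X)=\phi^*(U)+\nabla\tilde f(U)^\top B^{\circ\top}Z+R^*+O(h^s),\qquad R^*=R(\phi^*,B^\circ,\dots,B^\circ).
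$$
We first show that
$$
\mathbf y=\mathbf L\omega^*+\mathbf w+\mathbf e,\qquad\mathbf w=\operatorname{vec}\varepsilon-\mathbf w',\qquad\|\mathbf e\|\le Cb_t\ \text{ whp}, \tag{A.12}
$$
where, for every vector $\mathbf a$ with $\|\mathbf a\|\le1$ that depends only on the predictors in this fold,
$$
\|\langle\mathbf a,\mathbf w'\rangle\|_\psi\le C\kappa n^{-1/2}. \tag{A.13}
$$
For $t=0$, take $\mathbf w'=0$. Indeed, (a) and (A.6) give $\|R^*\|_n\le C\kappa^2h$.

For $t\ge1$, let $\hat\omega_0,\dots,\hat\omega_m$ be the independent fits of depth $t-1$, with associated vectors $v_0,\dots,v_m$. The induction hypothesis and (A.6) give $\|\hat A_r-\tilde B\|\le C\kappa^2h$ whp. These fits are independent of the current fold, and $\tilde B^\top Z=0$. So (A.1) shows that
$$
E_r=\{\max_i\|\hat A_r^\top Z_i\|\le\kappa h\}
$$
holds whp.

The expression (2.2) is affine in each of its $m+1$ arguments. Replacing the estimated arguments by the true ones from left to right gives
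$$
\operatorname{vec}(\hat R-R^*)=\sum_{r=0}^m\mathbf T_r(\hat\omega_r-\omega^*).
$$
Here $\mathbf T_r$ is the linear part in the $r$th argument, with the earlier arguments true and the later ones estimated. In particular, $\mathbf T_r$ and the event $\Omega_r=\Omega\cap\bigcap_{r'>r}E_{r'}$ depend only on the current predictors and on $\hat A_{r+1},\dots,\hat A_m$.

On $\Omega_r$ we have
$$
\|\mathbf T_r\omega\|\le C\kappa\|\omega\|\quad\text{whenever }|\mathcal I(A)|\le k . \tag{A.14}
$$
For $r=0$, the function defining $\mathbf T_0\omega$ is bounded at the observations in a cell $Q$ by
$$
\sum_{\nu=1}^m(\kappa h)^\nu\sup_Q\|\nabla^\nu\phi\|\le C\kappa h^{-d/2}\|\phi\|_{L_2(Q)},
$$
and we sum the squares using the cell counts in (a). For $r\ge1$, each term contains, besides $A^\top Z$, either the factor $\nabla\phi^*-\nabla\tilde f$ or another argument of norm at most $\kappa h$. The derivatives of $\phi^*$ are bounded. So the function is at most $C\kappa\|A^\top Z\|$, and (b) applies.

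Define
$$
\mathbf w'=\sum_{r=0}^m1_{\Omega_r}\mathbf T_rv_r .
$$
Let $\mathbf T_r^*$ be the adjoint of the restriction of $\mathbf T_r$ to $\Theta_S$. The vector $1_{\Omega_r}\mathbf T_r^*\mathbf a$ has norm at most $C\kappa$ and is independent of $v_r$. Conditioning on it and applying (A.10) at depth $t-1$ proves (A.13).

By (A.11) at depth $t-1$, each $\hat\omega_r-\omega^*-v_r$ whp has at most $k$ nonzero rows and norm at most $Cb_{t-1}$. Hence (A.14) gives $\|\mathbf e\|\le C(h^s+\kappa b_{t-1})\le Cb_t$ whp. This proves (A.12).

Given the predictors, the errors $\varepsilon_i$ are independent and centered. Together with (C1) and (A.13), this gives
$$
\|\langle\mathbf a,\mathbf w\rangle\|_\psi\le Cn^{-1/2} \tag{A.15}
$$
for the same vectors $\mathbf a$. Let $\mathbf L_S$ be the restriction of $\mathbf L$ to $\Theta_S$, and let $\Pi$ be the projection onto its range. Put
$$
v=1_\Omega\mathbf L_S^+\mathbf w,\qquad\mathbf r=1_\Omega(I-\Pi)\mathbf w,\qquad\omega^0=\omega^*+v .
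$$
On $\Omega$ we have $\mathbf y=\mathbf L\omega^0+\mathbf r+\mathbf e$, and $\mathbf L_S^+$ has operator norm at most $C$ by (c). So (A.15) yields (A.10).

For each of the at most $dp$ coordinate matrices $G\in\mathcal B$, (A.15) and (c) also bound the $\psi$-norm of $\langle\mathbf r,\mathbf L(0,G)\rangle$ by $Cn^{-1/2}$. All these quantities, and all entries of $v_A$, are therefore whp at most $C\tau_n$ in absolute value. This follows from a union bound, using sub-Gaussian tails under (C1)(a) and Chebyshev's inequality under (C1)(b).

The vector $\mathbf r$ is orthogonal to $\mathbf L\Theta_S$, and the nonzero rows of $B^\circ$ have norm at least $3\rho/4\ge3\theta$. Since $\lambda\ge K\tau_n$, (A.8) holds whp for $K$ large. Step III now gives (A.11), which completes the induction.

*Step V: parts (1) and (2).* By (A.4), condition (A.5) holds whp in the first round. Choose $T$ with $\kappa^T\le1/n$, so that $b_T\le h^s+2/n$. After round $i$, Step IV gives whp
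$$
\|(I_p-P_B)\hat A\|\le\|\hat A-B^\circ\|\le C\big(\sqrt{q\log n/n}+h_i^s\big)\ll h_{i+1},
$$
because $h_{i+1}\ge\max\{h_*,h_i^{(s+1)/2}\}$. Also, $\|\hat A-B\|\le\|\tilde B-B\|+Ch_i\ll1$. Orthonormalization changes these bounds only by constant factors, so (A.5) holds in the next round.

The number of rounds is bounded, and the exponents in these bounds do not depend on the number of folds. We may therefore fix $a_0$ and $J_0$, then $\kappa$ and $T$, and finally $K$.

In the last round, $h=h_*$ and $h_*^s\le n^{-\eta/2}r_n$. Thus $b_T/\lambda\le2/K$, and the second bound in (A.11) is less than one for $K$ large. This proves (1). Moreover, whp
$$
\|\hat B-BD-v_A\|\le C(n^{-\eta/2}r_n+1/n). \tag{A.16}
$$
Together with (A.10), this proves (2).

*Step VI: part (3).* By (1), whp $\hat{\mathbf L}=\mathbf L_S$. Put $\mathbf a=1_\Omega(\mathbf L_S^+)^*(0,H)$, so that $\|\mathbf a\|\le C$. By (A.13) and (A.16),
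$$
\langle H,\hat B-BD\rangle=n_0^{-1/2}\sum_ia_i\varepsilon_i+o_P(n^{-1/2}),
$$
where $a_i=0$ unless $U_i\in\mathcal U$.

Let $H'=(I_p-P_B)H$. Then $(0,H')\in\Theta_S$, and on $\Omega$,
$$
\langle\mathbf a,\mathbf L(0,H')\rangle=\langle H,H'\rangle\ge c_0^2 .
$$
The second component of $\mathbf L(0,H')$ is $\tilde B^\top H'=o(1)$, so $\sum_ia_i^2\ge c$. Further, $\mathbf a=\mathbf L\omega$ for some $\omega\in\Theta_S$ with $\|\omega\|\le C$. Apply (A.3), and apply (A.1) to the coordinates of the $Z_i$ in $S$. This gives whp
$$
\max_i|a_i|\le Cn^{-1/2}\big(h^{-d/2}+\sqrt{q\log n}\big)\to0 .
$$

The conditional fourth moments of the errors are bounded. Given the predictors, Lyapunov's theorem shows that $\sum_ia_i\varepsilon_i/\sigma_n\to N(0,1)$, where $\sigma_n^2=\sum_ia_i^2E(\varepsilon_i^2|X_i)\ge c$. Chebyshev's inequality gives $\sum_ia_i^2\varepsilon_i^2=\sigma_n^2+o_P(1)$. Finally, (A.4) and (a) show that $\tilde f(U_i)-f(B^\top X_i)=o(1)$ uniformly over the observations with $U_i\in\mathcal U$. Hence $n_0\hat\sigma_H^2/\sigma_n^2\to1$ in probability. ∎

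**Proof of Theorem 2.2.** We treat the three terms in turn, with $\epsilon>0$ a small constant. In Steps II and III we construct two priors on the class with different true models. It suffices to bound the total variation distance between the resulting laws of the sample by $1/2$. In Steps I and III, the $d-1$ single-predictor groups are independent standard normal variables added to the response, and we omit them from the notation. All the links below satisfy Lemma A.1(ii).

*Step I: many predictors.* This is the usual argument for linear models [21]. Let $X$ and $\varepsilon$ be independent and standard normal. For $2\le j\le p_1$, let $Y$ be the first predictor plus $\delta$ times the $j$th plus $\varepsilon$, where $\delta=\epsilon\sqrt{\log p/n}$. By Lemma A.1, these laws lie in $\mathcal P(q,\delta/2)$. Their pairwise Kullback–Leibler divergences for $n$ observations equal $\epsilon^2\log p$. The result follows from Fano's inequality, or from Pinsker's inequality if there are fewer than four candidates.

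*Step II: many indices.* We use random signs as in Robins *et al.* [18], and isolated observations as in Shen *et al.* [19]. Put $h=\epsilon n^{-2/(2s+d)}$ and $\delta=h^s$. Take a smooth function $\chi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\chi(u-j)^2=1$. For independent uniform signs $\xi_j$, let
$$
\pi_\xi(u)=\sum_j\xi_j\chi(u/h-j).
$$
Then $|\pi_\xi|\le2^d$, $E_\xi\pi_\xi(u)=0$ and $E_\xi\pi_\xi(u)^2=1$.

Let $U$, made up of the first predictor in each group, be uniform on $[-5,5]^d$. Let the second predictor $Z$ of group 1 have conditional density $\{1+a\pi_\xi(U)z\}/4$ on $[-2,2]$, where $a=2^{-d-2}$. The remaining predictors are independent and standard normal. Let $Y$ take the values $\pm12d$, with conditional mean
$$
\mathrm H_0:\ \sum_lU_l+\delta\pi_\xi(U),\qquad\qquad\mathrm H_1:\ \sum_lU_l+a\delta Z .
$$
The $C^s$ norm of $\delta\pi_\xi$ is bounded, and the density of $(U,Z)$ is bounded above and below on its box. Thus (C1)–(C3) and Lemma A.1(i) hold, and all these laws lie in $\mathcal P(q,c\delta)$. The predictor $Z$ is relevant only under $\mathrm H_1$.

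Under either hypothesis, averaging over $\xi$ gives the same density of $(Z,Y)$ given $U=u$, namely
$$
\frac18\Big\{1+\frac{y(\sum_lu_l+a\delta z)}{(12d)^2}\Big\}.
$$
Condition on all $n$ values of $U$. Call an observation isolated if its value of $U$ is at supremum distance more than $2h$ from all the others. An isolated observation shares no sign with any other. It is therefore independent of the rest and has the same law under both hypotheses.

For fixed $\xi$, each remaining observation contributes at most $C\delta^2$ to the Kullback–Leibler divergence. The expected number of these observations is at most $Cn^2h^d$. By convexity, the divergence between the two mixtures is at most $Cn^2h^d\delta^2=C\epsilon^{2s+d}$, and Pinsker's inequality applies.

*Step III: many relevant predictors.* Put
$$
N=\lfloor(q-d)/2\rfloor,\qquad h=\epsilon(\sqrt N/n)^{1/(s+1)},\qquad\delta=\min(h^s,N^{-1/2}).
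$$
Let $x_1,\dots,x_{2N}$ be independent standard normal predictors in group 1. For $\xi$ uniform on $\{\pm1\}^N$, define
$$
U=\frac1{\sqrt{2N}}\sum_{j\le2N}x_j,\qquad W_j=\frac{x_{2j-1}-x_{2j}}{\sqrt2},\qquad V=\frac{\xi^\top W}{\sqrt N}.
$$
Let the next predictor be $Z=3\cos(U/h)$, and let the others be independent and standard normal. With independent $\varepsilon\sim N(0,2)$, consider
$$
\mathrm H_0:\ Y=U+hV+\delta e^{1/2}\cos\{(U+hV)/h\}+\varepsilon,\qquad\mathrm H_1:\ Y=U+hV+\delta Z/3+\varepsilon .
$$
Again $Z$ is relevant only under $\mathrm H_1$.

We first check membership in the class. Up to a factor $1+o(1)$, the index is $\Gamma=U+hV+\delta'\cos(U/h)$, with $\delta'=0$ or $\delta'=\delta$. Its nonzero coefficients are at least $c\delta$. Condition (C1) is clear, and (C2) holds because $\delta\le h^s$. Since $\delta/h\to0$, we have $\partial\Gamma/\partial U\in[1/2,3/2]$. So $(\Gamma,V)$ has a density bounded below on bounded sets, and $\Gamma$ has a bounded density. This gives (C3).

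For Lemma A.1(i), take a unit vector $w$ orthogonal to the index direction. Then
$$
w^\top X=w_1U+w_2V+w_3Z+w_4G,\qquad\sum_iw_i^2=1,\qquad|w_1|\le2h,
$$
where $G$ is standard normal and independent of $(U,V)$. Fix $\Gamma\in[-2,2]$. The phase $U/h$ is then a monotone function of $V$ with speed between $2/3$ and $2$. Hence $w^\top X$ is a $C$-Lipschitz function of $(V,G)$.

Choose $|G|=3$ and $|V|\in[3,3+3\pi]$ so that $|Z|=3$ and the last three terms all have a prescribed sign. This shows that the function takes a value at least $2$ and a value at most $-2$ on a fixed square. It thus covers $[-1,1]$ along every parallel segment in a strip of fixed width joining these two points. By the Lipschitz bound, the preimage in this strip of a Borel set $E\subset[-1,1]$ has area at least $c|E|$. This proves (i), so all the laws lie in $\mathcal P(q,c\delta)$.

To compare the mixtures, write $\varepsilon=\varepsilon'+\varepsilon''$ with independent standard normal terms, and
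$$
Y=(U+\delta Z/3)+(hV+\varepsilon')+Y'' .
$$
Under $\mathrm H_1$, $Y''=\varepsilon''$. Under $\mathrm H_0$, $Y''=\delta\pi_\xi(X)+\varepsilon''$, where now
$$
\pi_\xi(X)=e^{1/2}\cos(U/h+V)-\cos(U/h).
$$
Put $\mu=3h\sqrt{n/N}$, and let $\tilde\xi$ be $\mu\xi$ plus an independent $N(0,I_N)$ vector. Let $\mathbf W$ be the $n\times N$ matrix of the observed vectors $W$. Since $N\le n$, its operator norm is at most $3\sqrt n$ with probability tending to one. On that event, adding an independent $N\{0,I_n-\mathbf W\mathbf W^\top/(9n)\}$ vector to $\mathbf W\tilde\xi/(3\sqrt n)$ reproduces the law of $(hV_i+\varepsilon_i')_i$ given $\xi$ and the predictors. Up to $o(1)$, it is therefore enough to bound the distance between the two laws of $(\tilde\xi,(X_i,Y_i'')_{i\le n})$.

Their chi-square divergence satisfies
$$
1+\chi^2=E_{\xi,\xi'}\big[E_X\exp\{\delta^2\pi_\xi(X)\pi_{\xi'}(X)\}\big]^n,
$$
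where $\xi$ and $\xi'$ are conditionally independent draws from the posterior given $\tilde\xi$. With $t=\xi^\top\xi'/N$, a Gaussian calculation gives
$$
E_X(\pi_\xi\pi_{\xi'}\mid U)=\tfrac12(e^t-1)+\tfrac12(e^{-t}-1)\cos(2U/h).
$$
As $\pi_\xi$ is bounded, it follows that
$$
1+\chi^2\le E\exp(Cn\delta^2|t|+Cn\delta^4).
$$
The products $\xi_j\xi_j'$ are independent signs with mean $E\tanh^2(\mu\tilde\xi_j)\le\min\{1,\mu^2(1+\mu^2)\}\le2\mu^2$. By Hoeffding's inequality, $t-Et$ has sub-Gaussian norm at most $C/\sqrt N$. Since $\delta\le h$ and $\delta h\le\epsilon^{s+1}\sqrt N/n$, we have
$$
n\delta^2\mu^2\le9\epsilon^{2s+2},\qquad n\delta^2/\sqrt N\le\epsilon^{s+1},\qquad n\delta^4\le\epsilon^{2s+2}.
$$
Hence $\chi^2\le1/4$ for $\epsilon$ small, and the total variation distance is at most $1/4+o(1)$. As $N\asymp q$, this gives the third term. ∎
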